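# Ideal and nearly ideal formulations for sums of rank-one convex functions with constrained indicator variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Wei, Gómez and Küçükyavuz described the convex hull of the epigraph of one rank-one convex function whose indicator variables lie in an arbitrary set $Q$. We extend their theorem to sums of any number of rank-one functions on disjoint blocks of variables, so the rank is unbounded. Let $m$ be the number of non-separable terms, and let $\kappa$ be the largest number of indicators switched on along an edge of $\operatorname{conv}(Q)$. We prove that convexifying the terms one by one gives the convex hull up to a factor $\min\{m,\kappa\}$. The case $m=1$ is their theorem. A simpler formulation, which requires no polyhedral information beyond $\operatorname{conv}(Q)$, has factor $\kappa$, and this factor is exact for every $Q$. In particular, it is ideal for all generalized matroids. For every other $Q$, some sums over the Cartesian powers of $Q$ have no ideal conic quadratic formulation of polynomial size. We also treat sign constraints, and we find the asymptotically exact factor for overlapping terms with nonnegative data.

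## 1 Introduction

Let $Q\subseteq\{0,1\}^p$, let $V_1,\dots,V_\ell$ be a partition of $[p]=\{1,\dots,p\}$ into *blocks*, and let $h\in\mathbb R^p$ have no zero entry. Let $f_j:\mathbb R\to\mathbb R\cup\{+\infty\}$ be closed convex functions with $f_j(0)=0$. Let $D=D_1\times\dots\times D_p$, where each $D_i$ is $\mathbb R$, $\mathbb R_+$ or $\mathbb R_-$. This paper concerns the set
$$
Z_Q=\Big\{(z,\beta,t)\in Q\times D\times\mathbb R\ \Big|\ \sum_{j=1}^\ell f_j\big(h_{V_j}^\top\beta_{V_j}\big)\le t,\ \ \beta_i(1-z_i)=0\ \ \forall i\in[p]\Big\}.
$$

Such sets are substructures of sparse regression problems. There $\beta$ holds the coefficients, $z$ marks the selected features, and $Q$ expresses cardinality, multicollinearity, group or hierarchy requirements. The loss is a sum of rank-one terms, and a common approach is to convexify each term and add the results. However, the constraint $z\in Q$ couples the terms. A sum of ideal formulations therefore need not be ideal, even when the terms share no variable.

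The case of a single term is well understood. For $p=1$ the hull is the perspective reformulation [9, 13, 15]. Atamtürk and Gómez [2, 3] treat rank-one quadratics with $Q=\{0,1\}^p$. Wei, Gómez and Küçükyavuz [25, Theorem 1] allow any $Q$ and any convex $f:\mathbb R\to\mathbb R$. For free variables, and under a connectivity assumption, they show that the closed convex hull is given by
$$
z\in\operatorname{conv}(Q),\qquad t\ge f(h^\top\beta),\qquad t\ge(\pi^\top z)\,f\Big(\frac{h^\top\beta}{\pi^\top z}\Big)\quad\forall\pi\in\mathcal F. \tag{1}
$$
Here $\mathcal F$ is a finite set such that the inequalities $\pi^\top z\ge1$, $\pi\in\mathcal F$, cut $\operatorname{conv}(Q\setminus\{\mathbf 0\})$ out of $\operatorname{conv}(Q)$. They also give an extended formulation for the disconnected case, and they show that the perspective reformulation of a separable function is ideal for every $Q$. Shafiee and Kılınç-Karzan [24] add sign constraints, using auxiliary binary variables whose convex hull must then be described.

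Less is known in higher rank. Han and Gómez [16] give formulations for $Q=\{0,1\}^p$ whose size is exponential in the rank. For quadratics with free variables, Wei, Atamtürk, Gómez and Küçükyavuz [26] reduce convexification to describing a polytope given by exponentially many vertices. Choi et al. [11] use decision diagrams for quadratics. Their formulations have polynomial size for fixed rank or tree structure, provided that $Q$ has a small dynamic programming representation. To our knowledge, it was not known for which $Q$ the rank-one formulations can be added without loss, or how large the loss can be.

**Our contributions.** We show that one parameter answers both questions. It is the largest number $\kappa$ of indicators switched on along an edge of $\operatorname{conv}(Q)$.

1. For every $Q$, the sum of the rank-one formulations describes the hull up to the factor $\min\{m,\kappa\}$, where $m$ counts the non-separable terms (Theorem 1). For $m=1$ this is (1). Theorem 2 allows sign constraints and drops connectivity.
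2. The family $\mathcal F$, which may be exponentially large, can be discarded at the price of a factor $\kappa$, whatever the rank. This factor is exact for each individual $Q$ (Proposition 3).
3. For generalized matroids, which are the sets with $\kappa=1$, we obtain closed-form ideal formulations in unbounded rank (Proposition 4). Compact ideal formulations cannot extend to the Cartesian powers of any other set (Theorem 3).
4. If the terms overlap, the data and variables are nonnegative, and each variable occurs in at most $\Delta$ terms, then the worst-case factor is $(1+o(1))\,\kappa\ln\Delta/\ln\ln\Delta$ (Theorem 4).

Several ideas come from earlier work. The auxiliary variables and the use of recession directions follow [24]. Lemma 3 adapts the counting arguments of iterated rounding [5, 18, 19] to the faces of an arbitrary 0/1 polytope. For $\kappa=1$, Proposition 2(b) is an instance of the intersection theorem for generalized polymatroids [12]. An edge parameter of the same kind as $\kappa$ appears in the work of Nguyen and Vohra [20] on approximate equilibria. Bruggmann and Zenklusen [8] use the edges of general 0/1 polytopes in submodular maximization.

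**Notation.** We write $x(T)=\sum_{i\in T}x_i$, and $\mathbf 1_T$ for the incidence vector of $T$. The unit vectors are $e_i$, and $\circ$ is the entrywise product. The perspective of $f$ is $\tilde f(y,w)=wf(y/w)$ for $w>0$, with $\tilde f(y,0)=\lim_{w\downarrow0}wf(y/w)$. Convex combinations are often written as expectations of random vectors with finitely many values.

## 2 Convexification of $Z_Q$

After replacing $h_i\beta_i$ by $\beta_i$ and adjusting $D_i$, we may take $h=\mathbf 1$. We delete any index $i$ with $z_i=0$ throughout $Q$. Let $m$ be the number of blocks with at least two elements, with $m=1$ if there is none.

**Definition 1.** The *exchange number* $\kappa=\kappa(Q)$ is the least positive integer such that
$$|\{i: z_i=0,\ z_i'=1\}|\le\kappa$$
for every ordered pair $z,z'$ of adjacent vertices of $\operatorname{conv}(Q)$.

Thus an edge direction $z'-z$ has at most $\kappa$ positive and at most $\kappa$ negative entries.

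**Definition 2.** Let $\gamma\ge1$. A closed convex set $Y\supseteq Z$ is *$\gamma$-ideal* for $Z$ if
$$(z,\beta,t)\in Y\quad\Longrightarrow\quad(z,\beta/\gamma,t/\gamma)\in\operatorname{cl\,conv}(Z).$$

The vector $z$ is not scaled, and $1$-ideal means $Y=\operatorname{cl\,conv}(Z)$. If $f_j(y)=c_jy^2$ for all $j$, then $Z_Q$ is invariant under $(\beta,t)\mapsto(s\beta,s^2t)$ for $s>0$. The conclusion then reads $(z,\beta,\gamma t)\in\operatorname{cl\,conv}(Z_Q)$. In other words, the bound on $t$ given by $Y$ is everywhere at least $1/\gamma$ times the convex envelope.

As in [25], let $G_Q$ be the graph on $[p]$ in which distinct $i,k$ are adjacent, written $i\sim k$, if some $z\in Q$ has $z_i=z_k=1$. Define
$$
C=\operatorname{cone}\{e_i-e_k\mid i\sim k,\ i\text{ and }k\text{ lie in one block},\ 1\in D_i,\ -1\in D_k\},
$$
with $C=\{\mathbf 0\}$ if there are no generators. We also use three polytopes:
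$$
\begin{aligned}
S&=\operatorname{conv}\{(z,w)\in Q\times\{0,1\}^p\mid w\le z,\ w(V_j)\le1\ \forall j\},\\
R&=\{(z,w)\mid (z,w\circ\mathbf 1_{V_j})\in S\ \forall j\},\\
R_0&=\{(z,w)\mid z\in\operatorname{conv}(Q),\ \mathbf 0\le w\le z,\ w(V_j)\le1\ \forall j\}.
\end{aligned}
$$
In $S$, the vector $w$ selects at most one active variable from each block. If $(z,w)\in S$ and $\mathbf 0\le w'\le w$, then $(z,w')\in S$. Hence $S\subseteq R\subseteq R_0$. Moreover,
$$
(z,w)\in R_0,\ z\in Q\quad\Longrightarrow\quad(z,w)\in S, \tag{2}
$$
because for fixed $z\in Q$ the feasible vectors $w$ form a product of integral simplices.

**Lemma 1.**

(a) If $f$ is closed and convex with $f(0)=0$, then $\tilde f$ is closed, sublinear and non-increasing in $w$.

(b) If a set $Z$ contains $(\bar z,sr,s\tau)$ for all $s\ge0$, then $(\mathbf 0,r,\tau)$ is a recession direction of $\operatorname{cl\,conv}(Z)$.

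*Proof.* By [22, Theorems 12.2 and 13.3], $\tilde f(y,w)=\sup\{uy-wf^*(u)\mid u\in\operatorname{dom}f^*\}$. Since $f^*\ge-f(0)=0$, part (a) follows. For (b), the direction of any half-line in a closed convex set is a recession direction [22, Theorem 8.3]. ∎

**Lemma 2.** Suppose that $(z,w)\in S$ and
$$
y\in D,\qquad \beta-y\in C,\qquad t\ge\sum_{j=1}^\ell\sum_{i\in V_j}\tilde f_j(y_i,w_i). \tag{3}
$$
Then $(z,\beta,t)\in\operatorname{cl\,conv}(Z_Q)$.

*Proof.* Write $(z,w)=\mathbb E(\zeta,\omega)$ for a random vertex $(\zeta,\omega)$ of $S$. Put $B_i=\omega_iy_i/w_i$ if $w_i>0$, and $B_i=0$ otherwise. The vector $B$ has at most one nonzero entry in each block. Therefore $(\zeta,B,T)\in Z_Q$, where
$$T=\sum_j\ \sum_{i\in V_j:\,w_i>0}\omega_if_j(y_i/w_i).$$
The expectation of $(\zeta,B,T)$ lies in $\operatorname{conv}(Z_Q)$. It accounts for the entries $y_i$ and the terms $\tilde f_j(y_i,w_i)$ with $w_i>0$.

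Let $i\in V_j$ have $w_i=0$. Then $f_j(sy_i)\le s\tilde f_j(y_i,0)<\infty$ for $s\ge0$, by Lemma 1(a). Applying Lemma 1(b) with some $\bar z\in Q$ such that $\bar z_i=1$, we see that $(\mathbf 0,y_ie_i,\tilde f_j(y_i,0))$ is a recession direction. So is $(\mathbf 0,e_i-e_k,0)$ for each generator of $C$, by taking $\bar z_i=\bar z_k=1$, and so is $(\mathbf 0,\mathbf 0,1)$. Adding nonnegative multiples of these directions to the expectation gives $(z,\beta,t)$. ∎

### 2.1 The connected case

In this subsection $D=\mathbb R^p$, and each block induces a connected subgraph of $G_Q$. For one block, these are the hypotheses of [25, Theorem 1].

For $z\in\operatorname{conv}(Q)$, let
$$\rho_j(z)=\max\{w(V_j)\mid(z,w)\in S\}.$$
Equivalently, $\rho_j(z)$ is the largest probability of the event $\zeta(V_j)\ge1$ over random vectors $\zeta\in Q$ with mean $z$. The function $\rho_j$ is a minimum of finitely many affine functions, and $0\le\rho_j(z)\le\min\{1,z(V_j)\}$. For one block, $\rho_1(z)=\min\{1,\min_{\pi\in\mathcal F}\pi^\top z\}$, as we verify in §3.1. Define
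$$
\begin{aligned}
Y&=\Big\{(z,\beta,t)\ \Big|\ z\in\operatorname{conv}(Q),\ \ t\ge\sum_{j=1}^\ell\tilde f_j\big(\beta(V_j),\rho_j(z)\big)\Big\},\\
Y_0&=\Big\{(z,\beta,t)\ \Big|\ z\in\operatorname{conv}(Q),\ \ t\ge\sum_{j=1}^\ell\tilde f_j\big(\beta(V_j),\min\{1,z(V_j)\}\big)\Big\}.
\end{aligned}
$$

**Proposition 1.** The sets $Y$ and $Y_0$ are closed and convex, and $Z_Q\subseteq Y\subseteq Y_0$.

*Proof.* The second arguments of the perspectives are continuous and concave in $z$. Closedness, convexity and $Y\subseteq Y_0$ thus follow from Lemma 1(a). At a point of $Z_Q$, each block has $\rho_j(z)=1$ or $\beta(V_j)=0$. In both cases its term equals $f_j(\beta(V_j))$. ∎

The following theorem is our main result.

**Theorem 1.** Let $D=\mathbb R^p$, and let each block induce a connected subgraph of $G_Q$. Then

(i) $Y$ is $\min\{m,\kappa\}$-ideal for $Z_Q$;

(ii) $Y_0$ is $\kappa$-ideal for $Z_Q$.

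In particular, $\operatorname{cl\,conv}(Z_Q)=Y$ if $m=1$, and $\operatorname{cl\,conv}(Z_Q)=Y=Y_0$ if $\kappa=1$.

Both formulations lie in the original space, and neither requires knowing $\kappa$. The factor $\kappa$ is independent of the number of blocks, their sizes and the functions $f_j$. It comes from the next lemma.

**Lemma 3.** Let $X\subseteq\{0,1\}^N$, let $U_1,\dots,U_\ell\subseteq[N]$ be disjoint, and let $\kappa$ be a positive integer. Suppose that moving from a vertex of $\operatorname{conv}(X)$ to an adjacent one raises at most $\kappa$ coordinates in $\bigcup_jU_j$. Then every $x\in\operatorname{conv}(X)$ with $x(U_j)\le1$ for all $j$ is a convex combination of points $v\in X$ with $v(U_j)\le\kappa$ for all $j$.

*Proof.* Let $A$ be the set of $x\in\operatorname{conv}(X)$ such that, for each $j$,
$$x(U_j)\le1\qquad\text{or}\qquad|\operatorname{supp}(x)\cap U_j|\le\kappa.$$
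This is a finite union of polytopes, so $\operatorname{conv}(A)$ is a polytope whose vertices lie in $A$. It suffices to prove that these vertices belong to $X$.

Let $x$ be such a vertex, and let $F$ be the face of $\operatorname{conv}(X)$ that has $x$ in its relative interior. Suppose that $r=\dim F\ge1$. Every coordinate that vanishes at $x$ vanishes on $F$. Set
$$
J=\{j\mid x(U_j)=1,\ |\operatorname{supp}(x)\cap U_j|>\kappa\},\qquad I=\operatorname{supp}(x)\cap\bigcup_{j\in J}U_j.
$$
If a nonzero vector $d$ parallel to $F$ had $d(U_j)=0$ for all $j\in J$, then $x\pm\varepsilon d$ would lie in $A$ for small $\varepsilon>0$. As $x$ is a vertex, this is impossible. Hence
$$
\text{the forms }d\mapsto d(U_j),\ j\in J,\text{ have rank }r\text{ on the space parallel to }F. \tag{4}
$$
In particular $|J|\ge r$. For the affine function $\varphi(v)=\sum_{i\in I}(1-v_i)$ we obtain
$$
\varphi(x)=|I|-|J|\ge\kappa|J|\ge\kappa r. \tag{5}
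$$

Now let $v$ be a vertex of $F$, and choose $r$ edges of $F$ at $v$ with linearly independent directions. For $i\in I$ we have $0<x_i<1$, since $x_i$ is one of at least two positive numbers that sum to $1$. Coordinate $i$ is therefore not constant on $F$, so it changes along one of the chosen edges. If $v_i=0$, it is raised along that edge. Each edge raises at most $\kappa$ coordinates of $I$, so $\varphi(v)\le\kappa r$.

Thus $\varphi\le\kappa r$ on $F$. By (5), $|J|=r$, and $\varphi$ attains its maximum over $F$ at the relative interior point $x$. So $\varphi$ is constant on $F$. It follows that $\sum_{j\in J}d(U_j)=d(I)=0$ for every $d$ parallel to $F$. The $r$ forms in (4) are then linearly dependent on that space, a contradiction. ∎

**Proposition 2.**

(a) If $(z,w)\in R$, then $(z,w/m)\in S$.

(b) If $(z,w)\in R_0$, then $(z,w/\kappa)\in S$.

Neither statement depends on $D$ or on connectivity.

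*Proof.* (a) For each block $V_j$ with at least two elements, write $(z,w\circ\mathbf 1_{V_j})=\mathbb E(\zeta,\omega)$ for a random vertex of $S$. Reset $\omega_i$ to $\zeta_i$ on all singleton blocks, which keeps the point in $S$. Averaging the expectations over the $m$ choices of $j$ gives $(z,w')\in S$ with $w'\ge w/m$. If all blocks are singletons, take $w'=z$. Decreasing $w'$ proves (a).

(b) Let $X=\{(z,w)\in Q\times\{0,1\}^p\mid w\le z\}$. Its convex hull contains $(z,z)$ for each $z\in\operatorname{conv}(Q)$, and is closed under decreasing $w$ within $\mathbb R^p_+$. Hence $R_0\subseteq\operatorname{conv}(X)$.

We claim that an edge of $\operatorname{conv}(X)$ raises at most $\kappa$ of the $w$-coordinates. Recall that two vertices are adjacent exactly when their midpoint has a unique representation as a convex combination of vertices. Let $(z,w)$ and $(z',w')$ be adjacent.

- *Some $i$ has $z_i=z_i'=1$ and $w_i\ne w_i'$.* Exchanging $w_i$ and $w_i'$ gives two points of $X$ with the same midpoint. They must be the original two points, which therefore differ only in $w_i$.
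- *There is no such $i$.* Let $u$ be the entrywise maximum of $w$ and $w'$. Then $w=u\circ z$ and $w'=u\circ z'$, so $z\ne z'$. The linear map $v\mapsto(v,u\circ v)$ sends $Q$ injectively into $X$. It lifts every representation of $(z+z')/2$, so $z$ and $z'$ are adjacent in $\operatorname{conv}(Q)$. If $w_i$ is raised, then so is $z_i$, and this happens for at most $\kappa$ indices.

The claim follows. Apply Lemma 3 with $U_j$ equal to the set of $w$-coordinates indexed by $V_j$. Any $(z,w)\in R_0$ is then of the form $\mathbb E(\zeta,\omega)$, where $(\zeta,\omega)\in X$ and $\omega(V_j)\le\kappa$ for all $j$. By (2), $(\zeta,\omega/\kappa)\in S$. Taking expectations proves (b). ∎

*Proof of Theorem 1.* For (i), let $(z,\beta,t)\in Y$ and $\gamma=\min\{m,\kappa\}$. Choose $w$ block by block so that $(z,w)\in R$ and $w(V_j)=\rho_j(z)$ for all $j$. For (ii), let $(z,\beta,t)\in Y_0$ and $\gamma=\kappa$. Choose $w$ so that $(z,w)\in R_0$ and $w(V_j)=\min\{1,z(V_j)\}$. In both cases $(z,w/\gamma)\in S$ by Proposition 2.

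On a block with $w(V_j)>0$, put $y_i=\beta(V_j)w_i/w(V_j)$. On any other block, let one entry of $y$ equal $\beta(V_j)$ and the rest equal zero. By homogeneity,
$$\sum_{i\in V_j}\tilde f_j(y_i,w_i)=\tilde f_j\big(\beta(V_j),w(V_j)\big).$$
Connectivity and $D=\mathbb R^p$ give $C=\{r\mid r(V_j)=0\ \forall j\}$, so $\beta-y\in C$. Thus (3) holds. It still holds after $(w,y,\beta,t)$ is divided by $\gamma$. Lemma 2 now yields $(z,\beta/\gamma,t/\gamma)\in\operatorname{cl\,conv}(Z_Q)$. ∎

### 2.2 The general case

We now allow any signs and any graph $G_Q$. For $P\in\{S,R,R_0\}$, let
$$Y(P)=\{(z,\beta,t)\mid \text{there are }w,y\text{ with }(z,w)\in P\text{ such that (3) holds}\}.$$

**Theorem 2.** For all $Q$, $D$ and partitions, $\operatorname{cl\,conv}(Z_Q)=Y(S)$. Moreover, $Y(R)$ is $\min\{m,\kappa\}$-ideal and $Y(R_0)$ is $\kappa$-ideal for $Z_Q$.

The formulation $Y(R_0)$ uses one copy of $\operatorname{conv}(Q)$. In $R$, the condition for block $j$ describes the convex hull of $|V_j|+1$ lifted faces of $\operatorname{conv}(Q)$. Disjunctive programming therefore represents $Y(R)$ with at most $2p$ copies.

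*Proof.* Each $Y(P)$ is convex, being the projection of a convex set.

*Validity.* Let $(z,\beta,t)\in Z_Q$. Fix a block $V_j$ and put $\sigma=\beta(V_j)$. If $\sigma=0$, set $w$ and $y$ to zero on the block. Otherwise, let $T$ consist of the $i\in V_j$ with $\sigma\beta_i>0$. Set $w_i=\beta_i/\beta(T)$ on $T$ and $w_i=0$ on $V_j\setminus T$, and let $y_i=\sigma w_i$. The block then contributes $f_j(\sigma)$ to (3). Also $y\in D$, and $(z,w)\in S$ by (2).

Since $0<\sigma/\beta(T)\le1$ whenever $\sigma\neq 0$, each $\beta_i-y_i$ lies between $0$ and $\beta_i$. The block sums of $\beta-y$ vanish. Hence $\beta-y$ is a nonnegative combination of vectors $e_i-e_k$ with $i,k$ in one block and $\beta_i>0>\beta_k$. These are generators of $C$, because $z_i=z_k=1$. Thus $Z_Q\subseteq Y(S)\subseteq Y(P)$.

*Closedness.* Consider the closed convex set of all $(z,w,\beta,y,t)$ that satisfy $(z,w)\in P$ and (3). By [22, Theorem 9.1], its projection is closed if every recession direction that projects to zero is a lineality direction. Such a direction has only a $y$-component $\eta$, and
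$$
\eta\in D,\qquad-\eta\in C,\qquad\sum_j\sum_{i\in V_j}\tilde f_j(\eta_i,0)\le0. \tag{6}
$$
We show that $-\eta$ satisfies (6) as well. Since $C\subseteq D$, we have $-\eta\in D$, so $\eta$ vanishes on the sign-constrained coordinates. The generators of $C$ cannot cancel in such a coordinate. A representation of $-\eta$ therefore uses only generators with two free indices. Their negatives are generators too, so $\eta\in C$.

Finally, the positive and negative parts of $\eta$ have the same sum $\sigma_j$ on $V_j$. The block thus contributes $\tilde f_j(\sigma_j,0)+\tilde f_j(-\sigma_j,0)$ to (6) for both $\eta$ and $-\eta$. Hence $Y(P)$ is closed.

*The factors.* System (3) is homogeneous in $(w,y,\beta,t)$. All three assertions now follow from Lemma 2 and Proposition 2. ∎

### 2.3 Tightness

**Proposition 3.** Let $D=\mathbb R^p$ and $f_j(y)=y^2$ for all $j$.

(a) For every $Q$, there is a partition into connected blocks, with $m=1$, for which $Y_0$ is $\gamma$-ideal only if $\gamma\ge\kappa(Q)$.

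(b) For all $m,\kappa\ge2$, there is an instance with these parameters and connected blocks for which $Y$ is $\gamma$-ideal only if $\gamma\ge m\kappa/(m+\kappa-1)$.

*Proof.* (a) We may assume $\kappa\ge2$. Choose adjacent vertices $z^0,z^1$ such that $V_1=\{i\mid z^0_i=0,\ z^1_i=1\}$ has $\kappa$ elements. Then $V_1$ is a clique of $G_Q$. Let all other blocks be singletons.

The point $z=z^0+(z^1-z^0)/\kappa$ has $z(V_1)=1$, so $(z,e_i,1)\in Y_0$ for $i\in V_1$. Since $z$ lies on an edge, it has only one representation as a convex combination of points of $Q$. Hence $\rho_1(z)=1/\kappa$. If $Y_0$ is $\gamma$-ideal, then $(z,e_i/\gamma,1/\gamma)\in Y$, which means $1/\gamma\ge\kappa/\gamma^2$.

(b) Take blocks $V_1,\dots,V_m$ of size $\kappa$, with union $V$, and one further block $\{p\}$. Let
$$Q=\{\mathbf 0\}\cup\{\mathbf 1_{V_j}\mid j\in[m]\}\cup\{e_i+e_p\mid i\in V\}.$$
Every point of $Q$ has at most $\kappa$ ones. The face $z_p=0$ is a simplex with $\mathbf 0$ and $\mathbf 1_{V_1}$ among its vertices, so $\kappa(Q)=\kappa$.

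Let $\varepsilon=1/(m+\kappa-1)$ and $z=\varepsilon(\mathbf 1_V+\kappa e_p)$. For each $j\in[m]$,
$$z=\varepsilon\sum_{i\in V_j}(e_i+e_p)+\varepsilon\sum_{k\in[m]\setminus\{j\}}\mathbf 1_{V_k}$$
is a convex combination of points of $Q$. Thus $\rho_j(z)\ge\kappa\varepsilon$. If $\beta(V_j)=1$ for all $j\in[m]$ and $\beta_p=0$, then $(z,\beta,m/(\kappa\varepsilon))\in Y$.

Each point of $Q$ meets at most one of $V_1,\dots,V_m$, so $t\ge\beta(V)^2$ is valid for $\operatorname{cl\,conv}(Z_Q)$. At the scaled point this gives $m/(\kappa\varepsilon\gamma)\ge m^2/\gamma^2$, that is, $\gamma\ge m\kappa\varepsilon$. ∎

The bound in (b) exceeds $\frac12\min\{m,\kappa\}$. It tends to $\kappa$ as $m\to\infty$ and to $m$ as $\kappa\to\infty$. So Theorem 1(i) is optimal in each parameter separately.

## 3 Special Cases

### 3.1 One non-separable term

Let $\ell=1$ and $Q^0=Q\setminus\{\mathbf 0\}$. We check that
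$$\rho_1(z)=\min\{1,\min_{\pi\in\mathcal F}\pi^\top z\}.$$
Each form $\pi^\top z$ vanishes at $\mathbf 0$ and is at least $1$ on $Q^0$, which proves "$\le$".

For the converse, put $\rho=\rho_1(z)$. The case $\rho=1$ is clear. If $\rho=0$, then $z=\mathbf 0\in Q$ and $\mathcal F\ne\emptyset$, so both sides vanish. Otherwise $\mathbf 0\in Q$ and $z=\rho z'$ with $z'\in\operatorname{conv}(Q^0)$. By maximality of $\rho$, the point $(1-\varepsilon)z'$ lies in $\operatorname{conv}(Q)\setminus\operatorname{conv}(Q^0)$ for all small $\varepsilon>0$. Hence some $\pi\in\mathcal F$ has $\pi^\top z'=1$, and so $\pi^\top z=\rho$.

By Lemma 1(a), $Y$ is therefore the set (1), and Theorem 1 contains [25, Theorem 1]. Singleton blocks do not count towards $m$. Thus $Y$ remains ideal when separable terms in further variables are added, however $Q$ links their indicators to the others.

### 3.2 Matroid constraints

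We have $\kappa(Q)=1$ exactly when every edge of $\operatorname{conv}(Q)$ is parallel to some $e_i$ or $e_i-e_k$. These sets are the *generalized matroids* [12, 14]; our proofs use only the edge condition. They include the independent sets, the bases and the spanning sets of any matroid. They also include the sets defined by lower and upper cardinality bounds on a laminar family. One example is a sparsity budget together with multicollinearity constraints on disjoint groups of features.

**Proposition 4.** Let $\kappa(Q)=1$, and let the partition be arbitrary.

(a) Each block induces either a connected or an edgeless subgraph of $G_Q$. If $D=\mathbb R^p$ and $J$ indexes the connected blocks, then $\operatorname{cl\,conv}(Z_Q)$ is described by $z\in\operatorname{conv}(Q)$ and
$$
t\ge\sum_{j\in J}\tilde f_j\big(\beta(V_j),\min\{1,z(V_j)\}\big)+\sum_{j\notin J}\sum_{i\in V_j}\tilde f_j(\beta_i,z_i).
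$$

(b) If $D=\mathbb R^p_+$, or if every block is a clique of $G_Q$, then
$$
\operatorname{cl\,conv}(Z_Q)=\{(z,\beta,t)\in\operatorname{cl\,conv}(Z_{\{0,1\}^p})\mid z\in\operatorname{conv}(Q)\}.
$$

*Proof.* (a) Suppose a block contains an edge $i\sim k$ and a node $l$ in another component. Take $z\in Q$ with $z_i=z_k=1$, so that $z_l=0$. Since $z$ does not maximize coordinate $l$, some adjacent vertex $z'$ has $z'_l=1$. Then $z_i'=z_k'=0$, contrary to $\kappa=1$.

By Theorem 2 the hull is $Y(R_0)$, in which $(w,y)$ can be optimized block by block. On a connected block, the only condition on $y$ is $y(V_j)=\beta(V_j)$. Lemma 1(a) shows that the stated term is a lower bound, and the choice in the proof of Theorem 1 attains it. On an edgeless block, $y$ agrees with $\beta$ and $z(V_j)\le1$, so $w_i=z_i$ is optimal.

(b) Both $Q$ and $\{0,1\}^p$ have exchange number $1$, and under either hypothesis they define the same cone $C$. Their sets $Y(R_0)$ thus differ only in the constraint $z\in\operatorname{conv}(Q)$. ∎

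The blocks need not be related to the matroid in any way. For $D=\mathbb R^p_+$, the ideal formulation is
$$
z\in\operatorname{conv}(Q),\qquad \mathbf 0\le w\le z,\qquad w(V_j)\le1\ \ \forall j,\qquad t\ge\sum_j\sum_{i\in V_j}\tilde f_j(\beta_i,w_i).
$$
By Proposition 3(a), generalized matroids are the only sets $Q$ for which the identity in (b) holds for every objective whose blocks are cliques.

### 3.3 Hierarchy and group constraints

The weak hierarchy constraint $z_p\le\sum_{i<p}z_i$, with $p\ge2$, cuts the vertex $e_p$ off the cube. The new facet is the simplex with vertices $\mathbf 0$ and $e_i+e_p$, $i<p$. All other edges are edges of the cube, so $\kappa=2$.

The exchange number of a Cartesian product is the maximum over its factors. Hence $Y(R_0)$ is $2$-ideal under any number of weak hierarchy constraints on disjoint sets of indicators, for every partition into blocks.

In group selection, each coordinate of a generalized matroid is copied up to $g$ times. This gives $\kappa\le g$, so $Y(R_0)$ is $g$-ideal.

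## 4 The size of ideal formulations

Proposition 3 leaves open whether some other compact formulation is ideal when $\kappa\ge2$. We rule this out already for $Q^N$, the product of $N$ copies of a fixed set $Q$.

A *formulation of width $d$ and size $r$* represents a set as an affine image of $L\cap(K_1\times\dots\times K_r)$, where $L$ is an affine subspace and each $K_k\subseteq\mathbb R^d$ is convex. Width $3$ covers linear, exponential-cone and power-cone formulations. It also covers conic quadratic ones, since a second-order cone splits into linearly many three-dimensional cones.

**Theorem 3.** Fix $Q$.

(a) If $\kappa(Q)=1$, then for all blocks, signs and functions, $\operatorname{cl\,conv}(Z_{Q^N})$ has a formulation of width $3$ and size $O(N^2)$.

(b) Let $\kappa(Q)\ge2$, let $n$ be even and sufficiently large, and put $N=\binom n2$. There is an instance over $Q^N$ with free variables, connected blocks and $f_j(y)=y^2$ such that every formulation of width $d$ of $\operatorname{cl\,conv}(Z_{Q^N})$ has size at least $2^{cn/(d+2)}/(3n)$. Here $c>0$ is an absolute constant.

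*Proof.* (a) Use $Y(R_0)$. The polytope $\operatorname{conv}(Q^N)$ needs $O(N)$ linear constraints, $C$ has $O(N^2)$ generators, and the epigraph of each $\tilde f_j$ lies in $\mathbb R^3$.

(b) Choose adjacent vertices $z^0,z^1$ of $\operatorname{conv}(Q)$ and distinct indices $a,b$ at which $z^0$ is $0$ and $z^1$ is $1$. Index the copies of $Q$ by the edges $uv$, $u<v$, of the complete graph on $[n]$. Place coordinate $a$ of copy $uv$ in block $V_u$, and coordinate $b$ in block $V_v$. All other coordinates form singleton blocks. Each block is a clique, since its elements come from different copies.

Intersect the hull with the affine subspace defined by
$$
z^{uv}=z^0+x_{uv}(z^1-z^0)\ \ \forall uv,\qquad\sum_{uv}x_{uv}=\frac n2,\qquad\beta(V_v)=1\ \ \forall v\in[n],\qquad t=n.
$$
On this subspace $x$ is an affine function of $z$. We claim that the image of the intersection in $x$-space is the perfect matching polytope.

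A perfect matching activates exactly one coordinate in each $V_v$. Setting $\beta_i=1$ on these coordinates and $\beta_i=0$ elsewhere gives a point of $Z_{Q^N}$ in the subspace.

Conversely, take a point of the intersection, and let $(w,y)$ certify that it lies in $Y(S)$. Then $y(V_v)=1$, and sublinearity gives $n\ge\sum_v1/w(V_v)$. Hence $w(V_v)=1$ for all $v\in[n]$. Write $(z,w)=\mathbb E(\zeta,\omega)$ for a random vertex of $S$. Each $\zeta^{uv}$ equals $z^0$ or $z^1$, because $z^{uv}$ lies on the edge between them. The random set $M=\{uv\mid\zeta^{uv}=z^1\}$ covers every node, because $\omega(V_v)=1$. Since $\mathbb E|M|=n/2$, it is always a perfect matching, and $x=\mathbb E\mathbf 1_M$. The claim follows.

Affine sections and affine images preserve width and size. The bound is therefore a consequence of Lemma 5 in Appendix A. ∎

The reduction also transfers semidefinite lower bounds. The preprint [21] states that every semidefinite lift of the perfect matching polytope has size $2^{\Omega(n)}$, which would give the same bound in (b). Theorem 3 does not rely on it.

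## 5 A note on overlapping terms

With nonnegative data and variables, the exchange number also controls terms that share variables. Let $h_1,\dots,h_n\in\mathbb R^p_+$, and suppose each index lies in the support of at most $\Delta\ge1$ of these vectors. Let $f_j,g_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ be closed convex functions that vanish at $0$. Consider
$$
W=\Big\{(z,\beta,t)\in Q\times\mathbb R^p_+\times\mathbb R\ \Big|\ \sum_{j=1}^nf_j(h_j^\top\beta)+\sum_{i=1}^pg_i(\beta_i)\le t,\ \ \beta_i(1-z_i)=0\ \ \forall i\Big\}.
$$
The functions $g_i$ can encode regularizers and upper bounds. Let $Y_+$ be the set of $(z,\beta,t)\in\operatorname{conv}(Q)\times\mathbb R^p_+\times\mathbb R$ for which there are vectors $w^j$, supported in $\operatorname{supp}(h_j)$, such that
$$
\mathbf 0\le w^j\le z,\quad \mathbf 1^\top w^j\le1\ \ \forall j,\qquad t\ge\sum_{i=1}^p\tau_i,\quad\text{where }\tau_i=\tilde g_i(\beta_i,z_i)+\sum_{j=1}^n\tilde f_j(h_{ji}\beta_i,w_i^j).
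$$

**Theorem 4.** The set $Y_+$ is $\gamma$-ideal for $W$, with
$$
\gamma=1+\kappa\inf_{\theta>0}\frac{\ln\Delta+\theta}{\ln(1+\theta)}.
$$
For $\Delta=1$ this equals $\kappa+1$. For fixed $\kappa$ and $\Delta\to\infty$, the least factor valid for all instances is $(1+o(1))\,\kappa\ln\Delta/\ln\ln\Delta$.

The proof combines randomized pipage rounding [1], analyzed through concave estimators as in [17], with a fractional form of contention resolution [10].

**Lemma 4.** Let $z\in\operatorname{conv}(Q)$ and $\theta>0$. Let $s\in[0,1]^{n\times p}$ have at most $\Delta$ nonzero entries per column, with $\sum_is_{ji}z_i\le1$ for all $j$. Put $\gamma_\theta=1+\kappa(\ln\Delta+\theta)/\ln(1+\theta)$. Then there are random vectors $\zeta\in Q$ and $x$ such that
$$
\mathbb E\zeta=z,\qquad\mathbb Ex=z/\gamma_\theta,\qquad\mathbf 0\le x\le\zeta,\qquad\sum_is_{ji}x_i\le1\ \ \forall j.
$$

*Proof.* Start at $z$. While the current point is not a vertex, choose an edge direction of the smallest face containing it. The line through the point in this direction meets the face in a segment. Move to one of its endpoints, with probabilities that preserve the mean. The dimension of the face drops at each step, so the process ends at some $\zeta\in Q$ with $\mathbb E\zeta=z$. By Jensen's inequality, $\mathbb EH(\zeta)\le H(z)$ for every function $H$ that is concave along all edge directions.

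Let $J_i=\{j\mid s_{ji}>0\}$ and
$$M_i=\max_{j\in J_i}\sum_{k\ne i}s_{jk}\zeta_k,$$
with $M_i=0$ if $J_i$ is empty. We claim that
$$
\mathbb E[M_i\mid\zeta_i=1]\le\gamma_\theta-1\qquad\text{whenever }z_i>0. \tag{7}
$$
Fix $i$ with $z_i>0$ and $J_i\ne\emptyset$. Put $\eta=\theta(\kappa-1)/\kappa$, and for $u\in\operatorname{conv}(Q)$ define
$$
\Phi_j(u)=\prod_{k\ne i}(1+\theta s_{jk}u_k)^{1/\kappa},\qquad\Psi=\ln\sum_{j\in J_i}\Phi_j,\qquad H(u)=u_i\Psi(u)+\eta u_i(1-u_i).
$$
Primes denote derivatives along a difference $d\in\{0,\pm1\}^p$ of adjacent vertices. With $a_{jk}=\theta s_{jk}d_k/(1+\theta s_{jk}u_k)$ and sums over $k\ne i$,
$$
\frac{\Phi_j'}{\Phi_j}=\frac1\kappa\sum_ka_{jk},\qquad\frac{\Phi_j''}{\Phi_j}=\frac1{\kappa^2}\Big(\sum_ka_{jk}\Big)^2-\frac1\kappa\sum_ka_{jk}^2.
$$
For each $j$, at most $\kappa$ of the $a_{jk}$ are positive and at most $\kappa$ are negative. Cauchy–Schwarz, applied to the group with the larger absolute sum, gives $\Phi_j''\le0$. Hence $\Psi''\le0$.

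If $d_i\ne0$, at most $\kappa-1$ other entries of $d$ have the sign of $d_i$. Also $|a_{jk}|\le\theta$, and $\Psi'$ is a convex combination of the ratios $\Phi_j'/\Phi_j$. Thus $d_i\Psi'\le\eta d_i^2$, and
$$H''=u_i\Psi''+2d_i\Psi'-2\eta d_i^2\le0.$$
Since $\Phi_j(z)\le\exp(\theta/\kappa)$, the inequality $\mathbb EH(\zeta)\le H(z)$ yields
$$\mathbb E[\Psi(\zeta)\mid\zeta_i=1]\le\Psi(z)+\eta\le\ln\Delta+\theta.$$
On the other hand, $\ln(1+\theta v)\ge v\ln(1+\theta)$ for $v\in[0,1]$, so $\Psi(\zeta)\ge M_i\ln(1+\theta)/\kappa$. This proves (7).

Let $\bar x_i=\zeta_i/(1+M_i)$. If $s_{ji}>0$, then $\sum_ks_{jk}\zeta_k\le1+M_i$. Hence $\sum_is_{ji}\bar x_i\le1$. By (7) and Jensen's inequality, $\mathbb E\bar x_i\ge z_i/\gamma_\theta$. Multiplying each $\bar x_i$ by a suitable constant in $[0,1]$ gives $x$. ∎

*Proof of Theorem 4.* The set $Y_+$ is convex, and it is closed because the vectors $w^j$ are bounded. It contains $W$: take $w_i^j=h_{ji}\beta_i/h_j^\top\beta$, or $w^j=\mathbf 0$ if $h_j^\top\beta=0$.

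*Upper bound.* Let $(z,\beta,t)\in Y_+$. Apply Lemma 4 with $s_{ji}=w_i^j/z_i$, and put $B_i=x_i\beta_i/z_i$. Both are taken to be zero if $z_i=0$. Lemma 1(a) gives
$$
f_j(h_j^\top B)\le\tilde f_j\Big(h_j^\top B,\sum_is_{ji}x_i\Big)\le\sum_{i:\,z_i>0}\frac{x_i}{z_i}\tilde f_j(h_{ji}\beta_i,w_i^j).
$$
Likewise $g_i(B_i)\le\tilde g_i(B_i,x_i)=(x_i/z_i)\,\tilde g_i(\beta_i,z_i)$ if $z_i>0$. Therefore
$$\Big(\zeta,\ B,\ \sum_{i:\,z_i>0}\frac{x_i}{z_i}\tau_i\Big)\in W.$$
For $z_i=0$, Lemma 1 shows that $(\mathbf 0,\beta_ie_i,\tau_i)$ is a recession direction of $\operatorname{cl\,conv}(W)$. Take the expectation of the displayed point, add $1/\gamma_\theta$ times each of these directions, and increase the last coordinate if needed. This gives $(z,\beta/\gamma_\theta,t/\gamma_\theta)\in\operatorname{cl\,conv}(W)$.

By closedness we may pass to the infimum over $\theta$. For $\Delta=1$, let $\theta\downarrow0$. For large $\Delta$, take $\theta=\ln\Delta/\ln\ln\Delta$.

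*Lower bound.* Let $q\ge2$ be an integer, and take $N=\kappa q^2$ disjoint groups of $\kappa$ variables. Let $Q$ consist of the incidence vectors of the unions of at most $q$ groups, so that $\kappa(Q)=\kappa$. Let the $h_j$ be the incidence vectors of the unions of exactly $q$ groups. Set $f_j(y)=\max\{y-1,0\}$ and $g_i=0$. Each variable occurs in at most $\binom Nq\le(3\kappa q)^q$ terms.

The point $z=\beta=\mathbf 1/(\kappa q)$, $t=0$, lies in $Y_+$, with $w^j=z\circ h_j$. It has $\mathbf 1^\top\beta=\kappa q$. Every feasible support is contained in the support of some $h_j$, so $t\ge\mathbf 1^\top\beta-1$ is valid for $W$. Any valid factor is therefore at least $\kappa q$. The largest $q$ with $(3\kappa q)^q\le\Delta$ is $(1+o(1))\ln\Delta/\ln\ln\Delta$. ∎

The assumption $h_j\ge\mathbf 0$ cannot be dropped. Let $Q=\{e_1,e_2,e_1+e_2\}$, which has $\kappa=1$, and consider $(\beta_1-\beta_2)^2+\varepsilon(\beta_1^2+\beta_2^2)$. At $z=(\frac12,\frac12)$ and $\beta=(1,1)$, the convex envelopes of the individual terms sum to $4\varepsilon$. However, the valid inequality $t\ge2(\beta_1+\beta_2)-1-\frac2\varepsilon(z_1+z_2-1)$ forces $t\ge3$ there.

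## 6 Conclusions

The rank-one convex hull theorem of [25] is the case $m=1$ of a statement about sums of arbitrary rank. For such sums, the loss from convexifying the objective and the constraints independently is exactly the exchange number of $Q$ in the worst case. There is no loss for generalized matroids, while the powers of every other set can force ideal formulations of superpolynomial size.

One gap remains. For given $m$ and $\kappa$, the worst-case factor of $Y$ lies between $m\kappa/(m+\kappa-1)$ and $\min\{m,\kappa\}$, and we have not determined its exact value.

## Appendix A. Formulations of bounded width for perfect matchings

Let $n$ be even. Consider the matrix with entries $|\delta(U)\cap M|-\frac12$, where $U$ ranges over the odd subsets of $[n]$, $M$ ranges over the perfect matchings of the complete graph, and $\delta(U)$ is the cut defined by $U$. Extending the work of Rothvoss [23], Braun and Pokutta [6, Theorems 2.8 and 3.1] proved that this matrix has nonnegative rank at least $2^{cn}$ for all large $n$, where $c>0$ is an absolute constant. We pass from linear to convex constraints by discretization, in the spirit of [4, 7].

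**Lemma 5.** For large even $n$, any formulation of the perfect matching polytope with width $d$ and size $r$ satisfies $(3nr)^{d+2}\ge2^{cn}$.

*Proof.* For each perfect matching $M$, choose a preimage $\xi^M\in L\cap\prod_kK_k$. Replace $K_k$ by the convex hull of the points $\xi_k^M$. The result is still a formulation of the same polytope, and each $K_k$ is now a polytope.

Fix an odd set $U$. The slack of the inequality $x(\delta(U))\ge1$ is an affine function of $\xi$ that is nonnegative on $L\cap\prod_kK_k$. By linear programming duality, it agrees on $L$ with an affine function that is nonnegative on all of $\prod_kK_k$. That function is a sum of affine functions of the individual $\xi_k$. By redistributing constants, each summand can be made nonnegative on its $K_k$. Therefore
$$
|\delta(U)\cap M|-1=\sum_{k=1}^rg_{U,k}(M),\qquad0\le g_{U,k}\le n/2,\qquad g_{U,k}\in E_k.
$$
Here $E_k$ is the space of functions of $M$ that are affine in $\xi^M_k$. It contains the constants and has dimension at most $d+1$.

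Give $E_k$ the maximum norm, and put $\varepsilon=1/(2r)$. The set $B_k=\{g\in E_k\mid0\le g\le n\}$ is a ball of radius $n/2$. Let $\mathcal N_k$ be a maximal subset of $B_k$ with pairwise distances greater than $\varepsilon$. Comparing volumes gives
$$|\mathcal N_k|\le(1+n/\varepsilon)^{d+1}\le(3nr)^{d+1}.$$

We claim that $g=g_{U,k}+\varepsilon$ lies in $\operatorname{conv}(\mathcal N_k)$. The ball of radius $\varepsilon$ around $g$ is contained in $B_k$. For any linear form $\lambda$ of dual norm $1$, this ball has a point where $\lambda$ equals $\lambda(g)+\varepsilon$. Some element of $\mathcal N_k$ is within distance $\varepsilon$ of that point, and there $\lambda$ is at least $\lambda(g)$. So $g$ cannot be strictly separated from $\operatorname{conv}(\mathcal N_k)$, which proves the claim.

Summing over $k$, each row $M\mapsto|\delta(U)\cap M|-\frac12$ is a nonnegative combination of the nonnegative vectors in $\bigcup_k\mathcal N_k$. The nonnegative rank is thus at most $r(3nr)^{d+1}\le(3nr)^{d+2}$. ∎
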